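# How Much Harder Are Stochastic Multi-objective Bandits than Their Easiest Objective?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan and Xu (2026) proved that Pareto regret in a stochastic bandit with $K$ arms, $d$ objectives and horizon $T$ is $O(K\log T/g^\dagger)$ up to a term of order $Kd/T^2$, where $g^\dagger$ is the largest objective-wise gap. We replace this bound by the optimal finite-time rate. Suppose that some unknown objective has top-two gap at least $g$ and sum of inverse gaps at most $H$. We give one policy, which knows neither $g$ nor $H$, whose Pareto regret is at most a universal constant times both $\sqrt{KT}$ and
$$
H\log\Big(16+\frac{Tg}{H}\Big)+\frac Kg\log\Big(1+\frac{dHg}{K}\Big)+dH\log\Big(1+\frac{K}{dHg}\Big).
$$
A lower bound shows that all three terms are necessary. On the class $g^\dagger\ge g$, this determines the minimax regret for every $d$ and every $T\ge K$. When only $H$ is constrained, the minimax regret is $\Theta\big(H\log T+H\log\binom{K+d}{d}\big)$ beyond a polynomial horizon. The new bound can be smaller than the earlier one by a factor of order $K$. It also shows that finding the easiest objective has an unavoidable price, which can be linear in $d$.

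## 1 Introduction

In a stochastic bandit with scalar rewards, regret is of order $H\log T$, where $H$ is the sum of the inverse gaps [3, 12]. In a multi-objective bandit, each pull returns a vector, and Pareto regret charges the pull for its distance to the Pareto front [5]. The winner of any one objective is free to play. A learner may therefore hope to pay only the classical regret of the easiest objective, although it is not told which objective that is.

Guan and Xu [9] made this idea quantitative. Their policy certifies the winner of one objective and commits to it. It satisfies
$$
\mathbb E R_T^{\mathrm P}\le K\Delta^{\mathrm P}_{\max}+64\,\frac{K\log T}{g^\dagger}+2Kd\,\Delta^{\mathrm P}_{\max}T^{-2},\tag{1}
$$
where $\Delta^{\mathrm P}_{\max}$ is the largest Pareto gap. Two issues remain. First, (1) charges every arm as if it were the runner-up, so it can exceed the classical regret of the easiest objective by a factor of order $K$. Second, the accompanying lower bound is asymptotic and uses identical objectives, so it cannot detect a cost of searching among them. We therefore ask:

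> *What is the finite-time price of not knowing which objective is easiest?*

Our answer is that **the price is additive, and it is a smoothed minimum of $K/g$ and $dH$**. The first quantity is the cost of examining every arm at resolution $g$. The second is the cost of testing every objective separately. The optimal price is the smaller of the two, multiplied by a logarithm of their ratio.

Our policy tests all objectives on shared samples and at low confidence. It then narrows the survivors down, and it pays for high confidence only on the finalists. Our lower bound uses instances in which the easy objective is hidden among objectives that look almost the same. Appendix A.1 reviews related work.

## 2 Problem Formulation

There are $K\ge2$ arms, $d\ge1$ objectives and a known horizon $T\ge K$. Arm $a$ produces i.i.d. vectors in $[0,1]^d$ with mean $\mu_a$, independently of the other arms. The coordinates of a vector may be dependent. In round $t$, the learner pulls an arm $A_t$ and observes its whole reward vector.

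Logarithms are natural unless a base is shown. The symbols $c$ and $C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants.

### 2.1 Pareto Gaps and Pareto Regret

The Pareto gap of [5] and the Pareto regret are
$$
\Delta_a^{\mathrm P}=\max_{b\in[K]}\min_{j\in[d]}\big(\mu_b^{(j)}-\mu_a^{(j)}\big),\qquad R_T^{\mathrm P}=\sum_{t=1}^T\Delta^{\mathrm P}_{A_t}.
$$
Equivalently, $\Delta_a^{\mathrm P}$ is the infimum of the $\epsilon\ge0$ for which no arm dominates $\mu_a+\epsilon\mathbf 1$. With $\Delta_a^{(j)}=\max_b\mu_b^{(j)}-\mu_a^{(j)}$, we have
$$
0\le\Delta_a^{\mathrm P}\le\Delta_a^{(j)}\qquad\text{for all }a,j.\tag{2}
$$

### 2.2 Objective-Wise Complexities and Minimax Regret

If objective $j$ has a unique maximizer $a_j^\star$, set
$$
g_j=\min_{a\ne a_j^\star}\Delta_a^{(j)},\qquad H_j=\sum_{a\ne a_j^\star}\frac1{\Delta_a^{(j)}}.
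$$
Otherwise set $g_j=0$ and $H_j=\infty$. Let $g^\dagger=\max_jg_j$ and $H^\dagger=\min_jH_j$. When $g_j>0$, we have $H_j\ge K-1$ and $1\le H_jg_j\le K$.

**Definition 1.** The class $\mathcal C(H,g)$ consists of the instances that have an objective $j$ with $H_j\le H$ and $g_j\ge g$. Its minimax regret is
$$
\mathcal V(H,g)=\inf_{\text{policies}}\ \sup_{\mathcal C(H,g)}\mathbb E R_T^{\mathrm P}.
$$

The two extreme cases are $\mathcal C(K/g,g)=\{g^\dagger\ge g\}$, which is the setting of [9], and $\mathcal C(H,1/H)=\{H^\dagger\le H\}$.

**The rate.** Define
$$
\Psi(u,v)=u\log\Big(1+\frac vu\Big)+v\log\Big(1+\frac uv\Big),\qquad
\mathsf R(H,g)=H\log\Big(16+\frac{Tg}H\Big)+\Psi\Big(\frac Kg,\,dH\Big),
$$
with $\Psi(u,0)=0$. The function $\Psi$ is $u+v$ times the binary entropy of $u/(u+v)$. It is therefore concave and homogeneous of degree one, and hence superadditive. It increases in each argument. Since $\Psi(1,1)>1$ and $\log(1+x)\le\sqrt x$,
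$$
\min(u,v)\cdot\max\{1,|\log(u/v)|\}\le\Psi(u,v)\le2\sqrt{uv}.\tag{3}
$$

## 3 Methodology: Shared-Sample Probing

The basic tool is a *probe*, which tests whether one objective is as easy as a given guess. A guess is a pair of integers $s=(m,M)$ with $1\le m\le M$, called a *shape*. We write
$$
\varepsilon=2^{-m},\qquad h=2^M,\qquad u=K/\varepsilon,\qquad v=dh,\qquad s+i=(m+i,M+i),
$$
and add the subscript $s$ when needed. Objective $j$ *fits* a pair of integers $(m,M)$ if $g_j\ge2^{-m}$ and $H_j\le2^M$.

Probes read rewards from *tapes*, one for each arm. An arm is pulled only when a probe requests a tape entry that has not yet been observed. Probes that run on common tapes therefore share their pulls. *Fresh* tapes consist of samples that have never been used.

Given a shape and an integer $\lambda\ge3$, define for $1\le k\le M$
$$
w_k=2^{-\min(k,m)},\qquad \Lambda_k=\lambda+|k-m|,\qquad n_k=\Lambda_k/w_k^2,\qquad \phi(k)=\Lambda_k/w_k,
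$$
and put $\phi(0)=0$. Cut each tape into $m$ consecutive blocks of lengths $n_1,\dots,n_{m-1},n_M$. Let $\widehat\mu_{a,k}$ be the average of coordinate $j$ over the first $n_k$ entries of block $\min(k,m)$ of arm $a$.

Each arm has a *level* $k_a\in\{0,\dots,M\}$. Its *index* is $+\infty$ at level $0$, is $\widehat\mu_{a,k}+3w_k$ at a level $1\le k<M$, and is $\widehat\mu_{a,M}$ at level $M$. The *load* is $\sum_{a:k_a\ge1}2^{k_a}$.

**Algorithm 1: Probe$(j,s,\lambda)$.** Start with all levels at $0$ and repeat the following steps.

1. Select the arm $a$ with the largest index, breaking ties by label.
2. If $k_a=M$, *accept* and output $\widehat a=a$.
3. If increasing $k_a$ by one would make the load at least $2h$, *reject*.
4. Otherwise *promote* $a$: increase $k_a$ by one and read the entries needed for its new index.

The main policy doubles a regret budget $B$. Let $\mathcal S_B$ be the set of coordinatewise maximal shapes among the finitely many with $\mathsf R(h,\varepsilon)\le B$. List them by increasing $m$. Along this list, $m$ strictly increases and $M$ strictly decreases. Put
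$$
\ell_s=|\log_2(u_s/v_s)|,\qquad \lambda_s=3+\lceil\ell_s\rceil,\qquad \theta_s=d\,2^{-\ell_s}.
$$

**Algorithm 2: Screen, Halve, Verify.** For $B=1,2,4,\dots$, as long as $B\le\sqrt{KT}$, run the following *epoch*.

1. **Screen.** Open one fresh family of tapes. On it, for every objective $j$, run Probe$(j,s,\lambda_s)$ for all $s\in\mathcal S_B$ in order. The *excess* of $j$ is
$$
\sum_{s}\sum_a\big(\phi_s(k_{a,j,s})-12B/K\big)_+,
$$
where $k_{a,j,s}$ is the current level of arm $a$ in probe $(j,s)$. If a promotion would raise the excess above $2^{12}B/d$, *abandon* $j$, and count its current and remaining probes as rejections. Let $J_s$ be the set of objectives accepted at shape $s$, keeping only $\lceil\theta_s\rceil$ of them if there are more.
2. For each $s\in\mathcal S_B$ with $J_s\neq\emptyset$, in order, do the following.
   - **Halve.** For $r=1,2,\dots$, while $|J_s|\ge2$, run $256r^5$ *batches*. A batch runs Probe$(j,s+10,3)$ for all $j\in J_s$ on one fresh family of tapes. Then keep the $\lfloor|J_s|/2\rfloor$ objectives accepted most often in these batches.
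   - **Verify.** For the remaining objective $j$, run Probe$\big(j,\,s+20,\,3+\lceil\log(1+T\varepsilon_s/h_s)\rceil\big)$ on fresh tapes. If it accepts, *commit*: play its output in all remaining rounds.

If no epoch commits, run MOSS [2] with horizon $T$ on objective $1$. Play stops after $T$ pulls, wherever the algorithm is.

**Remark (Comparison with existing algorithms).** Certifying one objective-wise winner and committing to it is the idea of [9], and falling back on a fixed coordinate follows [18]. Confidence levels that shrink with the resolution come from [2, 4]. The halving step is median elimination [7], and separating a cheap search from a reliable verification follows [10]. The new elements are the load cap, which stops work on objectives with many close rivals, and the excess rule, which lets all objectives and all shapes share one budget.

## 4 Theoretical Analyses

We state the lower bound first and then the guarantee that matches it. The supporting lemmas are in Appendix A.2, and all proofs are in Appendix A.3.

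### 4.1 Lower Bound Analysis

**Theorem 1 (Finite-time lower bound).** Let $K\ge4$, $d\ge1$, $T\ge K$, $H\ge128K$ and $1\le Hg\le K$. Then
$$
\mathcal V(H,g)\ge c\,\min\{\sqrt T,\ \mathsf R(H,g)\}.
$$
If $dHg\ge K$, the same bound holds with $\sqrt{HgT}$ in place of $\sqrt T$.

The theorem applies to every policy, including those that know $H$ and $g$. The condition $H\ge128K$ is mild, because the class is empty when $H<K-1$.

Each term of $\mathsf R$ has its own cause. The first is the scalar cost. The second arises when every objective but one has a near-tie at the top, so that the learner must locate a hidden arm–objective pair. The third arises when the arms under examination may be dominated by an undiscovered arm. The learner must exclude this possibility with some confidence before sampling them heavily.

### 4.2 Upper Bound Analysis

**Theorem 2 (Adaptive finite-time bound).** Let $K\ge2$, $d\ge1$ and $T\ge K$. Algorithm 2 has $\mathbb ER_T^{\mathrm P}\le C\sqrt{KT}$ on every instance. For all $0<g\le1$ and $H\ge1/g$, it also has $\mathbb ER_T^{\mathrm P}\le C\,\mathsf R(H,g)$ on every instance in $\mathcal C(H,g)$. In particular,
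$$
\mathbb ER_T^{\mathrm P}\le C\min\bigg\{\sqrt{KT},\ \min_{j:\,g_j>0}\Big[H_j\log\Big(16+\frac{Tg_j}{H_j}\Big)+\Psi\Big(\frac K{g_j},\,dH_j\Big)\Big]\bigg\}.
$$

**Remark (Comparison with Guan and Xu).** Taking $H=K/g^\dagger$ gives $O(K\log(dT)/g^\dagger)$. For $d\le T^3$ this is $O(K\log T/g^\dagger)$. For $d>T^3$, the last term of (1) exceeds the trivial bound $T\Delta_{\max}^{\mathrm P}$. Algorithm 2 therefore always satisfies (1) up to a universal constant.

The gain can be large. Suppose that $d$ is bounded, and that one objective has a single rival at gap $g^\dagger\le1/K$ and all other rivals at constant gap. Then (1) is of order $K\log T/g^\dagger$, while Theorem 2 gives $O(\log T/g^\dagger)$. Theorem 2 also gives a guarantee when $g^\dagger=0$.

**Proof Intuition.** The analysis rests on three facts.

- An arm at level $k$ has cost $O(\phi(k))$ in regret, up to a remainder with small expectation. This holds even when the probed objective is hard.
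- On common tapes, an arm pays the maximum of its costs over the probes. The load caps and the concavity of $\Psi$ bound the sum of these maxima.
- Once $B\ge2^{10}\mathsf R(H,g)$, each epoch commits with probability at least $3/4$, so the expected costs of later epochs decay geometrically.

Together, the theorems give the following rates, all attained by the same policy.

**Corollary 3 (Minimax rates).** Let $K\ge4$, $d\ge1$ and $T\ge K$.

**(a)** For every $0<g\le1/128$,
$$
\inf\ \sup_{g^\dagger\ge g}\ \mathbb ER_T^{\mathrm P}\ \asymp\ \min\Big\{\sqrt{KT},\ \frac Kg\Big[\log\Big(16+\frac{Tg^2}K\Big)+\log d\Big]\Big\}.
$$

**(b)** If $H\ge128K$ and $T\ge H^3\Psi(K,d)^2$, then
$$
\inf\ \sup_{H^\dagger\le H}\ \mathbb ER_T^{\mathrm P}\ \asymp\ H\log T+H\log\binom{K+d}{d}.
$$

**(c)** If $H\ge128K$, $1\le Hg\le K$ and $T\ge\mathsf R(H,g)^2$, then $\mathcal V(H,g)\asymp\mathsf R(H,g)$.

For example, take $d=K$, $H=128K$ and $T=K^6$ in (b), with $K$ large. A learner that is told the easiest objective has regret $O(K\log K)$ by [3]. Every learner that is not told has worst-case regret $\Omega(K^2)$. Multi-objective bandits can thus be polynomially harder than their easiest objective.

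**Remark (Scope).** Our constants are very large and have not been optimized. The improvement over (1) is in order, and we make no empirical claim. Optimality is in the minimax sense over each class. Part (a) covers all horizons, but for general $(H,g)$ the two theorems can differ when $T<\mathsf R(H,g)^2$.

## References

1. M. Simchowitz, K. Jamieson, B. Recht. The Simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
2. J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
3. P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
4. P. Auer, R. Ortner. UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 2010.
5. M. Drugan, A. Nowé. Designing multi-objective multi-armed bandits algorithms: a study. IJCNN, 2013.
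6. M. Q. Elahi, M. Kocaoglu, M. Ghasemi. Information-theoretic analysis of multi-objective bandits: Pareto violations & gap-based regret. arXiv:2611.29808, 2026.
7. E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
8. A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
9. C. Guan, M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.
10. Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
11. C. Kone, E. Kaufmann, L. Richert. Adaptive algorithms for relaxed Pareto set identification. arXiv:2307.00424, 2023.
12. T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
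13. T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 2018.
14. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
15. C. Guan, M. Xu. The role of coordinates in Pareto regret for adversarial multi-objective bandits. arXiv:2609.23092, 2026.
16. Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
17. M. Xu. Balanced sampling in stochastic multi-objective bandits. arXiv:2610.35551, 2026.
18. M. Xu, D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. ICML, 2023.

## A Technical Appendices

### A.1 Related Work

**Stochastic Multi-objective Bandits.** Drugan and Nowé [5] introduced Pareto regret and bounded it through the inverse Pareto gaps of all dominated arms. Xu and Klabjan [18] run a scalar algorithm on a fixed coordinate. The closest work is [9], whose main theorem we sharpen. Later work studies balanced sampling of the front [17] and Bayesian regret [6]. To our knowledge, no earlier lower bound for Pareto regret in this model grows with $d$.

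**Adversarial Multi-objective Bandits.** Guan and Xu [15] show that an unknown coordinate with small cumulative loss does not improve the worst-case adversarial rate. Their lower bound also hides the easy coordinate, under different notions of regret and easiness.

**Scalar Bandits and Pure Exploration.** Finite-time refinements of the factor $\log T$ for $d=1$ appear in [2, 4, 13], and we claim no novelty for that case. Kone et al. [11] bound the number of samples needed to find a few Pareto-optimal arms. Their criterion counts all pulls equally, while regret weights each pull by its gap. Our planting lemma combines the second-moment method for mixtures [16] with a truncation of reward tapes in the spirit of [1].

### A.2 Additional Theoretical Results

The first two lemmas concern Probe$(j,s,\lambda)$ run to completion. In them, $k_a$ denotes the final level of arm $a$.

**Lemma 4 (Decisions of a probe).**

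- (a) If $j$ fits $s-9$, the probe accepts with probability at least $31/32$.
- (b) If $j$ does not fit $s+1$, it accepts with probability at most $8e^{-2\lambda}$.
- (c) On every instance, $\mathbb E[\Delta^{(j)}_{\widehat a}\mathbf 1\{\text{accept}\}]\le\varepsilon e^{-2\lambda}$.
- (d) If $g_j>0$, there is an event $G$ with $\Pr(G^c)\le2e^{-2\lambda}$ and $\mathbb E[\mathbf 1_G\sum_a2^{\min(k_a,m)}]\le2^m+12H_j$.

Let $N(k)$ be the number of tape entries read from an arm that has reached level $k$.

**Lemma 5 (Cost of probes).**

- (a) There are random variables $r_a\ge0$ with $\mathbb E\sum_ar_a\le6he^{-2\lambda}$ such that $\Delta_a^{(j)}N(k)\le30\phi(k)+r_a$ for all $a$ and all $k\le k_a$.
- (b) Probing $n$ objectives with the same $(s,\lambda)$ on common fresh tapes has expected Pareto regret at most $120\,[\lambda nh+\Psi(u,nh)]$.

The next two lemmas hold conditionally on any history at the start of an epoch.

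**Lemma 6 (Cost of an epoch).** The expected Pareto regret of epoch $B$, including $T$ pulls of any arm it commits to, is at most $CB$.

**Lemma 7 (Success of an epoch).** If some objective fits $s^\star-9$ for some $s^\star\in\mathcal S_B$, then epoch $B$ commits with probability at least $3/4$.

The lower bound uses rewards of the form $\frac12(W+D\mathbf 1)$, where $D$ and the $d$ coordinates of $W$ are independent Bernoulli variables. We call $\mathbb EW$ the *profile* of the arm. Fix $0<\eta\le1/4$. A *base instance* has the following structure.

- Every arm has $\mathbb ED=1/2$.
- Some arms carry one of $z$ colors, where $2\le z\le T$.
- There is a set $F$ of at least two uncolored arms. Each $a\in F$ has $b\ge1$ designated coordinates, on which its profile is $1/2-\eta$.

To *plant*, draw uniformly an arm $a\in F$, one of its designated coordinates $j$, and, independently, a color $\gamma$. Raise the profile of $a$ on coordinate $j$ to $1/2+\eta$. Raise $\mathbb ED$ to $1/2+\zeta$ for all arms of color $\gamma$, where $\zeta=\frac1{32}\sqrt{z/T}$. Call an arm *examined* once it has been pulled more than
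$$
n_0=\min\Big\{\frac T4,\ \frac{\log(1+b/64)}{22\eta^2}\Big\}
$$
times.

**Lemma 8 (Planting).** Suppose that after every planting, each arm other than $a$ and the arms of color $\gamma$ has Pareto gap at least $\zeta/2$. Then for every policy, with probability at least $1/8$, either $R_T^{\mathrm P}\ge\sqrt{zT}/256$ or at least $|F|/3$ arms of $F\setminus\{a\}$ are examined.

### A.3 Proofs

Besides the inequalities of Hoeffding and Pinsker, we use the following published facts.

- MOSS has expected regret at most $49\sqrt{KT}$ for rewards in $[0,1]$ [2].
- The divergence between the laws of the history under two instances $\nu,\nu'$ is $\sum_a\mathbb E_\nu[\text{pulls of }a]\,\mathrm{KL}(\nu_a,\nu_a')$ [14, Lemma 15.1].
- For every event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Bretagnolle–Huber; [14, Theorem 14.2]).
- For every $[0,1]$-valued variable $V$, $\mathrm{KL}(P,Q)\ge\mathbb E_PV\cdot\log(1/\mathbb E_QV)-\log2$ [8].

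#### A.3.1 Proof of Corollary 3

For (a), apply both theorems with $H=K/g$, using the second form of Theorem 1 and $\log(1+d)\le\Psi(1,d)\le1+\log(1+d)$.

For (b), take $g=1/H$, so that $\mathsf R=H\log(16+T/H^2)+H\Psi(K,d)$. The condition on $T$ gives $\log(16+T/H^2)\asymp\log T$ and $\sqrt T\ge c\,\mathsf R$. The bound $\binom nk\ge(n/k)^k$ and the entropy bound on binomial coefficients give $\frac12\Psi(K,d)\le\log\binom{K+d}d\le\Psi(K,d)$.

Part (c) follows directly from the two theorems. ∎

#### A.3.2 Proof of Lemma 4

Drop the superscript $j$. Fix a maximizer $a^\star$ with mean $\mu^\star$, and put $Z_{a,k}=\widehat\mu_{a,k}-\mu_a$. These errors are defined on the tapes whether or not they are read. Hoeffding's inequality and its integral give, for either sign,
$$
\Pr(\pm Z_{a,k}>w_k)\le e^{-2\Lambda_k},\qquad
\mathbb E(\pm Z_{a,k}-w_k)_+\le\frac{w_ke^{-2\Lambda_k}}{4\Lambda_k}.\tag{4}
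$$
Summing geometric series gives $\sum_ke^{-2\Lambda_k}\le2e^{-2\lambda}$ and $\sum_kw_ke^{-2\Lambda_k}\le2\varepsilon e^{-2\lambda}$.

Call arm $a$ *low* if $Z_{a,k}<-w_k$ for some $k$. Each arm is low with probability at most $2e^{-2\lambda}$. Put $\xi=\sum_k(-Z_{a^\star,k}-w_k)_+$. Then
$$
\mathbb E\xi\le\frac{\varepsilon e^{-2\lambda}}{2\lambda},\qquad\text{and the index of }a^\star\text{ is always at least }\mu^\star-\varepsilon-\xi.\tag{5}
$$

The load stays below $2h$. Hence at most one arm reaches level $M$, and at most $2hw_k$ arms reach level $\min(k,m)$. Whether $a$ reaches that level is decided before the block containing $Z_{a,k}$ is read, so this event is independent of $Z_{a,k}$. For every function $f\ge0$, it follows that
$$
\mathbb E\sum_a\mathbf 1\{k_a\ge\min(k,m)\}\,f(Z_{a,k})\le2hw_k\max_a\mathbb Ef(Z_{a,k}).\tag{6}
$$
We also use $h\varepsilon\,e^{-2\Lambda_M}\le e^{-2\lambda}$.

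**Part (d).** Let $G$ be the event that $a^\star$ is not low, so that $\xi=0$ on $G$. Consider an arm with $\Delta_a\ge5\varepsilon$. Let $\kappa$ be the least integer with $2^{-\kappa}\le\Delta_a/5$. Then $3\le\kappa\le m$ and $2^\kappa<10/\Delta_a$. Let $\bar k_a$ be the first $k\in[\kappa,M)$ with $Z_{a,k}<2^{-\kappa}$, or $M$ if there is none.

If $\bar k_a<M$, the index of $a$ at level $\bar k_a$ is less than $\mu_a+4\cdot2^{-\kappa}\le\mu^\star-\varepsilon$. By (5), on $G$ the arm is never selected at that level. So $k_a\le\bar k_a$ on $G$.

For $k\ge\kappa$ we have $n_k4^{-\kappa}\ge k-\kappa+1$. Hoeffding's inequality thus gives $\Pr(\bar k_a>k)\le e^{-2(k-\kappa+1)}$, and
$$
\mathbb E\,2^{\bar k_a}\le2^\kappa\Big(1+\sum_{i\ge0}2^ie^{-2(i+1)}\Big)\le\frac{12}{\Delta_a}.
$$
A rival with $\Delta_a<5\varepsilon$ contributes at most $2^m<5/\Delta_a$ to the sum in (d), and $a^\star$ contributes at most $2^m$. This proves (d).

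**Part (a).** Now every rival has $\Delta_a\ge5\varepsilon$, and $H_j\le h/512$. Suppose that $G$ holds and $\sum_{a\ne a^\star}2^{\bar k_a}<h$. Then every requested promotion keeps the load below $2h$, so the probe accepts. By Markov's inequality, these conditions fail with probability at most $2e^{-6}+12/512<1/32$.

**Part (b).** Let $O$ be the event that some arm with $k_a\ge m$ has $Z_{a,M}>\varepsilon$. By (4) and (6), $\Pr(O)\le2e^{-2\lambda}$.

Suppose that the probe accepts and $O$ fails. Every arm $a\ne\widehat a$ has $1\le k_a<M$. If such an arm is not low, comparing indices gives $\mu_a+2w_{k_a}\le\mu_{\widehat a}+\varepsilon$. Hence
$$
\Delta_a\ge w_{k_a}=\max(\varepsilon,2^{-k_a}).\tag{7}
$$
If $g_j<\varepsilon$, then (7) forces one of the two best arms to be low. The acceptance probability is then at most $6e^{-2\lambda}$.

Otherwise $2h<H_j<\infty$. If $a^\star$ is not low, then $\widehat a=a^\star$ by (7). The rivals that are not low then satisfy $\sum1/\Delta_a\le\sum2^{k_a}<h$. So the low rivals carry more than half of $H_j$, which has probability at most $4e^{-2\lambda}$ by Markov's inequality. The three probabilities sum to at most $8e^{-2\lambda}$.

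**Part (c).** If the output is not $a^\star$, then $a^\star$ is below level $M$ and has index at least $\mu^\star+2\varepsilon-\xi$. Thus $\Delta_{\widehat a}\le\xi+(Z_{\widehat a,M}-\varepsilon)_+$. Take expectations and apply (4), (5) and (6). ∎

#### A.3.3 Proof of Lemma 5

**Part (a).** Let $\delta_k=N(k)-N(k-1)$. This equals $n_k$ for $k\le m$ and $\varepsilon^{-2}$ for $k>m$. Summing the geometric part up to level $m$ and the constant part after it gives
$$
\sum_{i\le k}\delta_iw_i\le3\phi(k),\qquad N(k)\le2n_k\le\frac{2\lambda2^k}{\varepsilon},
$$
where the last step uses $\Lambda_k\le\lambda2^{|k-m|}$. Also $\delta_{k+1}\le4n_k$.

When $a$ is promoted from a level $k\ge1$, its index is at least that of $a^\star$. By (5),
$$
\Delta_a\le\varepsilon+\xi+3w_k+Z_{a,k}\le10w_{k+1}+\xi+(Z_{a,k}-w_k)_+.
$$
For the promotion from level $0$, use $\Delta_a\le1\le10w_1$. Multiplying by $\delta_{k+1}$ and summing proves the claimed inequality with
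$$
r_a=\xi N(k_a)+\sum_{1\le k<k_a}\delta_{k+1}(Z_{a,k}-w_k)_+.
$$
The load cap gives $\sum_aN(k_a)\le4\lambda h/\varepsilon$. By (5), the first terms contribute at most $2he^{-2\lambda}$ to $\mathbb E\sum_ar_a$. By (4) and (6), the remaining terms contribute at most
$$
\sum_k2hw_k\cdot4n_k\cdot\frac{w_ke^{-2\Lambda_k}}{4\Lambda_k}=2h\sum_ke^{-2\Lambda_k}\le4he^{-2\lambda}.
$$

**Part (b).** The number of pulls of an arm is the length of the longest prefix read by any probe. By (2) and part (a), any collection of probes on common tapes, complete or interrupted, has Pareto regret at most
$$
30\sum_a\max_{\text{probes}}\phi(k_a)+\sum_{\text{probes}}\sum_ar_a.\tag{8}
$$
For an interrupted probe, $k_a$ is the level reached and $r_a$ refers to its completion on the same tapes.

For $k\ge1$,
$$
\phi(k)\le2^k\big(\lambda+(m-k)_+\big)\le\lambda2^k+2\Psi(2^m,2^k).
$$
Let $y_a$ be the largest value of $2^{k_a}$ among the $n$ probes, or $0$ if $a$ is never promoted. Then $\sum_ay_a\le2nh$. By superadditivity, $\sum_a\Psi(2^m,y_a)\le\Psi(u,2nh)\le2\Psi(u,nh)$. Substituting into (8) proves (b). ∎

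#### A.3.4 Proof of Lemma 6

Put $\omega_s=\min(u_s,v_s)$. Since $\Psi(u_s,v_s)\le B$, (3) gives $\omega_s\le B$ and $\omega_s\ell_s\le B/\log2$. The $u_s$ are distinct dyadic multiples of $K$, and the $v_s$ are distinct dyadic multiples of $d$. Therefore
$$
\omega_s\lambda_s\le6B,\qquad\sum_{s\in\mathcal S_B}\omega_s\le4B.\tag{9}
$$
Next, $u_s\theta_sh_s=\omega_s^2$. With (3), this gives
$$
\theta_sh_s\le\omega_s,\qquad\Psi(u_s,x\theta_sh_s)\le2\sqrt x\,\omega_s\quad(x>0).\tag{10}
$$
Call $j$ a *false positive* at $s$ if screening accepts it at $s$ although it does not fit $s+1$. Abandonment only removes acceptances, so Lemma 4(b) gives
$$
\mathbb E[\text{number of false positives at }s]\le8de^{-2\lambda_s}\le\theta_s/32.\tag{11}
$$

**Screening.** By the excess rule, $\sum_a\max_{j,s}\phi_s(k_{a,j,s})\le12B+2^{12}B$. The remainder in (8) has expectation at most $\sum_s6dh_se^{-2\lambda_s}\le6\sum_s\theta_sh_s\le24B$.

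**Halving.** This step occurs only if $\theta_s>1$. In round $r$, we then have $|J_s|\le2^{2-r}\theta_s$. By Lemma 5(b), homogeneity and (10), a batch costs at most $C2^{-r/2}\omega_s$. The series $\sum_rr^52^{-r/2}$ converges, so (9) bounds the total by $CB$.

**Verification.** By (2) and Lemma 4(c), a commitment at shape $s$ adds at most $T\varepsilon_s/(1+T\varepsilon_s/h_s)\le h_s$ in expectation. With Lemma 5(b), a verification and its possible commitment have conditional expected cost at most
$$
C\big[h_s\log(16+T\varepsilon_s/h_s)+\Psi(u_s,h_s)\big].
$$
Let $s_1$ be the first shape of the list. Then $\varepsilon_s\le\varepsilon_{s_1}$, and $h_s=2^{-t}h_{s_1}$ for distinct integers $t\ge0$. The first terms therefore sum to at most $\sum_t(1+t)2^{-t}B=4B$.

For the terms $\Psi(u_s,h_s)$, there are three cases.

- If $\theta_s\ge1$, then $\Psi(u_s,h_s)\le2\omega_s$ by (10).
- If $\theta_s<1$, a false positive is verified with probability at most $\theta_s$, by (11). Its expected contribution is at most $\theta_s\Psi(u_s,h_s)\le\Psi(u_s,\theta_sh_s)\le2\omega_s$.
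- Any other verification is run on an objective that fits $s+1$. By Lemma 4(a), it ends the epoch with conditional probability at least $31/32$. The expected number of such verifications is thus at most $32/31$, and each has $\Psi(u_s,h_s)\le B$.

By (9), the total is at most $CB$. ∎

#### A.3.5 Proof of Lemma 7

Let $j$ fit $s^\star-9$, and write $h^\star=h_{s^\star}$. We identify five failure events, each of probability at most $1/32$.

**Step 1: $j$ is not abandoned too early.** Consider the complete probes of $j$ for the shapes $s$ up to and including $s^\star$. We bound their total excess. Put $\tau=12B/K$. We omit the subscript $s$ while treating a single shape.

*Case $u\le v$.* By (9), $2\lambda2^m\le\tau$. Since $\phi$ is increasing, levels $k\le m$ have no excess. For $k>m$,
$$
\phi(k)-\tau\le(k-m-\lambda)2^m\le2^{k-\lambda}.
$$
The excess of this probe is therefore at most $2h2^{-\lambda}\le hu/v=\omega/d$.

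*Case $u>v$.* A level $1\le k\le m-\lambda$ has no excess, because (9) gives
$$
\phi(k)\le2\lambda2^{m-\lambda}\le2\lambda v/K\le\tau.
$$
At higher levels, $\phi(k)\le2\lambda2^{\min(k,m)}+2^k$. Since $h=\omega/d$, the excess is at most
$$
2\lambda\sum_a2^{\min(k_a,m)}+2\omega/d.
$$
Here $2^m+12H_j\le2h^\star$, and $\lambda\le6B/(dh)$ by (9). Restricted to the event $G_s$ of Lemma 4(d), the first term therefore has expectation at most $24(B/d)\,h^\star/h$.

The values $h_s\ge h^\star$ are distinct powers of two. Combining the two cases with (9), the total excess restricted to $\bigcap_sG_s$ has expectation at most $56B/d$.

The numbers $\log_2(u_s/v_s)$ increase by at least $2$ along the list. Hence
$$
\sum_s\Pr(G_s^c)\le\frac{4e^{-6}}{1-e^{-4}}<0.011.
$$
By Markov's inequality, $j$ is abandoned before completing probe $s^\star$ with probability at most $0.011+56/2^{12}<1/32$.

**Step 2: the list contains a good objective.** The complete probe $(j,s^\star)$ rejects with probability at most $1/32$, by Lemma 4(a). By (11), the probability of at least $\lceil\theta_{s^\star}\rceil$ false positives at $s^\star$ is at most $1/32$. Outside the three events so far, $J_{s^\star}$ contains an objective that fits $s^\star+1$. Indeed, either the list was not cut and contains $j$, or it has more members than there are false positives.

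**Step 3: halving keeps a good objective.** Let $\pi_i$ be the acceptance probability of Probe$(i,s^\star+10,3)$. It does not depend on the other probes in a batch. By Lemma 4(a), initially $\max_{i\in J_{s^\star}}\pi_i\ge31/32$.

In round $r$, put $\alpha_r=1/(8r^2)$. An empirical acceptance frequency deviates by more than $\alpha_r$ in a given direction with probability at most $e^{-8r}$. The maximum of $\pi_i$ over the list can fall by more than $2\alpha_r$ only if the current best objective is underestimated by more than $\alpha_r$, or every retained objective is overestimated by more than $\alpha_r$. At least a third of the list is retained. By Markov's inequality, these two events have total probability at most $4e^{-8r}$.

We have $\sum_r4e^{-8r}<1/32$ and $\sum_r2\alpha_r<0.42$. So, except with probability $1/32$, the survivor has $\pi_i>1/2$. By Lemma 4(b), it then fits $s^\star+11$.

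**Step 4: verification accepts.** An objective that fits $s^\star+11$ is accepted at shape $s^\star+20$ with probability at least $31/32$, by Lemma 4(a).

The epoch thus commits, at $s^\star$ or earlier, with probability at least $27/32>3/4$. ∎

#### A.3.6 Proof of Theorem 2

For the analysis, let the epochs continue past round $T$, and give the committed arm or MOSS a further $T$ rounds. This can only increase regret.

Regard MOSS as a last epoch, whose budget is the first power of two above $\sqrt{KT}$. By (2), the MOSS bound and Lemma 6, every epoch $B$ has conditional expected cost at most $CB$. Summing over all epochs gives $C\sqrt{KT}$.

Now let objective $j$ witness membership in $\mathcal C(H,g)$. Consider the shape
$$
s=\big(\lceil\log_2(1/g)\rceil+9,\ \lceil\log_2H\rceil+9\big).
$$
It has $h\le2^{10}H$, $1/\varepsilon\le2^{10}/g$ and $\varepsilon/h\le g/H$. Hence $\mathsf R(h,\varepsilon)\le2^{10}\mathsf R(H,g)$.

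Let $B_0$ be the least power of two that is at least $2^{10}\mathsf R(H,g)$. For every $B\ge B_0$, some $s^\star\in\mathcal S_B$ is coordinatewise at least $s$, and $j$ fits $s^\star-9$. By Lemma 7, epoch $2^iB_0$ is reached with probability at most $4^{-i}$. Therefore
$$
\mathbb ER_T^{\mathrm P}\le C\sum_{B<B_0}B+C\sum_{i\ge0}4^{-i}\,2^iB_0\le C\,\mathsf R(H,g).\qquad∎
$$

#### A.3.7 Proof of Lemma 8

Give each arm its own tape of $W$-values, and each uncolored arm its own tape of $D$-values. Let all arms of one color draw successive $D$-values from a single tape. This does not change the law of the interaction.

Let $\sigma$ be the first round in which $\lfloor|F|/2\rfloor$ arms of $F$ have been examined, or $T$ if there is none. Put
$$
n_0'=\frac{T}{\lfloor z/2\rfloor+1}\le\min\Big\{\frac T2,\frac{2T}z\Big\}.
$$
Let $E_{a,\gamma}$ be the event that, by round $\sigma$, arm $a$ is not examined and color $\gamma$ has received at most $n_0'$ pulls. On every path, at least half of the arms in $F$ and at least half of the colors qualify. Under the base instance, the average of $\Pr(E_{a,\gamma})$ over $(a,\gamma)$ is therefore at least $1/4$.

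Planting changes two tapes. The event $E_{a,\gamma}$ depends on them only through the first $\lfloor n_0\rfloor$ values of $W$ for arm $a$ and the first $\lfloor n_0'\rfloor$ values of $D$ for color $\gamma$. We bound the change in law of each prefix.

For the first prefix, the $\chi^2$-divergence between Bernoulli laws with means $1/2\pm\eta$ is $4\eta^2/(1/4-\eta^2)\le22\eta^2$. The likelihood ratios of the $b$ designated coordinates are independent under the base instance. Their average has variance at most $(e^{22n_0\eta^2}-1)/b\le1/64$. So the mixture over $j$ is within total variation distance $1/16$ of the base law.

For the second prefix, the KL divergence is at most $4\zeta^2n_0'\le1/128$. Pinsker's inequality bounds the distance by $1/16$.

After planting, $E_{a,\gamma}$ therefore has probability at least $1/4-1/8=1/8$. On this event, either $\lfloor|F|/2\rfloor\ge|F|/3$ arms of $F\setminus\{a\}$ are examined, or $\sigma=T$. In the second case, at least $T/4$ pulls go neither to $a$ nor to color $\gamma$. These pulls cost at least $T\zeta/8=\sqrt{zT}/256$. ∎

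#### A.3.8 Proof of Theorem 1

Put $q=Hg\in[1,K]$ and $\mathcal V=\mathcal V(H,g)$. Write $\mathsf R(H,g)=X_1+X_2+X_3$, where
$$
X_1=H\log\Big(16+\frac{Tg}H\Big),\qquad X_2=\frac Kg\log\Big(1+\frac{dq}K\Big),\qquad X_3=dH\log\Big(1+\frac K{dq}\Big).
$$
We prove that $\mathcal V\ge c\min\{\sqrt{qT},X_i\}$ for $i=1,2$, and that $\mathcal V\ge c\min\{\sqrt T,X_3\}$. This gives the first claim. It also gives the second, because $X_3\le K/g\le X_2/\log2$ when $dq\ge K$.

**Step 1: the scalar term.** This step is the standard two-point argument. Let all coordinates of a reward equal one Bernoulli variable, and set
$$
\delta=\max\Big\{\frac KH,\ \frac18\sqrt{\frac KT}\Big\}\le\frac18.
$$
In the first instance, arm $1$ has mean $1/2+\delta$ and the others have mean $1/2$. The second instance raises to $1/2+2\delta$ the mean of the arm $a\ne1$ with the fewest expected pulls in the first. Both instances lie in $\mathcal C(H,g)$.

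Let $r$ be the larger of the two expected regrets. The divergence between the histories is at most $22\delta^2r/((K-1)\delta)\le30r\delta/K$. Apply the Bretagnolle–Huber inequality to the event that arm $1$ receives at most $T/2$ pulls. This gives $2r\ge(T\delta/4)e^{-30r\delta/K}$.

With $y=r\delta/K$ and $x=T\delta^2/K\ge1/64$, this reads $8ye^{30y}\ge x$, which implies $y\ge c\log(16+x)$. Hence
$$
\mathcal V\ge c\min\Big\{\sqrt{KT},\ H\log\Big(16+\frac Kq\cdot\frac{Tg}H\Big)\Big\}.\tag{12}
$$
This handles $X_1$. If $T<H/g$, then $H>\sqrt{qT}$, and (12) already proves the theorem. From now on, assume $T\ge H/g=q/g^2$.

For the remaining steps, set $\eta=32g\le1/4$ and $p=\max\{2,\lfloor q/2\rfloor\}$. Then $q/3\le p\le\min\{2q,K/2\}$. We use at most $p$ colors, so $\zeta\le\eta/2$.

**Step 2: a hidden arm–objective pair.** Let $\beta=\min\{d,\lfloor K/p\rfloor-1\}$ and $b=\lfloor d/\beta\rfloor$. Build the following base instance.

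- There are $p$ *decoys* with profile $\frac12\mathbf 1$, each with its own color, so $z=p$.
- The set $F$ consists of $\beta$ groups of $p$ arms. The groups have disjoint sets of $b$ designated coordinates. An arm has profile $1/2-\eta$ on the coordinates of its group and $0$ elsewhere.
- Any remaining arms have profile $0$.

After planting, the favored decoy exceeds the other decoys by $\zeta/2$ in every coordinate. It exceeds every uncolored arm other than $a$ by at least $\eta/2$ in every coordinate. So Lemma 8 applies.

On the planted objective $j$, arm $a$ leads the decoys by at least $\eta/4$, the rest of its group by $\eta$, and all other arms by at least $1/4$. Thus $g_j\ge g$ and $H_j\le5p/\eta+4K\le H$. Every planted instance lies in $\mathcal C(H,g)$, and Lemma 8 gives
$$
\mathcal V\ge c\min\{\sqrt{pT},\ |F|\,\eta\,n_0\}\ge c\min\Big\{\sqrt{qT},\ \frac{|F|\log(1+b)}g\Big\}.
$$
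The second inequality uses $gT\ge\sqrt{qT}$ in the case $n_0=T/4$.

If $\beta=d$, then $|F|\ge dq/3\ge\frac K3\log(1+dq/K)$. Otherwise $|F|\ge K/3$ and $b\ge dq/(6K)$. In both cases $|F|\log(1+b)/g\ge cX_2$.

**Step 3: hidden dominating arms.** Let $\rho=\lfloor K/(4dp)\rfloor$, so that $K/(dq)\le8(\rho+1)$. If $\rho<e^{400}$, then $X_3\le K/g\le CX_2$, and Step 2 suffices. If $d<24$, then $X_3\le24H\log(1+K/q)$, and (12) suffices. So assume $\rho\ge e^{400}$ and $d\ge24$.

*Construction.* Put $\Gamma=\rho\eta\le24K/(dH)\le1/4$, and use $z=2$ colors. A *twin pair* consists of two arms with the same profile and different colors. There is one twin pair of decoys with profile $\frac12\mathbf 1$. For each $i\in[d]$, group $i$ contains:

- $p$ uncolored *fine* arms, with profile $1/2-\eta$ on coordinate $i$ and $0$ elsewhere;
- $\rho p$ twin pairs of *coarse* arms, with profile $1/2-\Gamma$ on coordinate $i$ and $1/4$ elsewhere.

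This uses $2+dp+2d\rho p\le K$ arms. The remaining arms have profile $0$. A group is *trapped* if one of its coarse pairs has profile $1/2+\Gamma$ on coordinate $i$ instead.

Draw $j$ uniformly from $[d]$ and leave group $j$ untrapped. Trap each other group independently with probability $1/2$, at a uniformly chosen pair. Then plant at a uniform fine arm $a$ of group $j$, on coordinate $j$, with a uniform color.

*Gaps.* On objective $j$, arm $a$ leads the decoys by at least $\eta/4$, the other fine arms of its group by $\eta$, the coarse arms of its group by at least $\Gamma/2$, and all other arms by at least $1/8$. So $g_j\ge g$, and
$$
H_j\le\frac8\eta+\frac p\eta+\frac{4\rho p}\Gamma+8K\le\frac{9p}\eta+8K\le H.
$$
Every instance drawn therefore lies in $\mathcal C(H,g)$. The Pareto gaps satisfy the following bounds.

- An arm of the unfavored color has gap at least $\zeta/2$, by comparison with its twin.
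- An uncolored arm other than $a$ has gap at least $\eta/2$, by comparison with a decoy.
- A coarse arm in an untrapped group has gap at least $\Gamma/2$, by comparison with the favored decoy.
- A fine arm in a trapped group has gap at least $\Gamma/2$, by comparison with the raised pair.

*Many groups are examined.* Fix a policy. Let $U$ be the number of untrapped groups, so that $\mathbb EU\ge d/2$. Given the traps, $j$ is uniform over the untrapped groups. Lemma 8 thus applies conditionally, with $b=1$ and with $F$ the $Up$ fine arms of these groups. Here $n_0\ge c/\eta^2$, because $T\ge1/g^2$.

If $\Pr(R_T^{\mathrm P}\ge\sqrt T/256)\ge1/100$, we are done, so assume otherwise. Let $V_i$ be the fraction of the fine arms of group $i$ that are examined. Let $S$ be the sum of $V_i$ over the untrapped groups $i\ne j$. The second alternative of Lemma 8 implies $S\ge U/3-1$. Therefore
$$
\mathbb ES\ge\frac18\,\mathbb E\Big(\frac U3-1\Big)_+-\frac d{300}\ge\frac d{64}-\frac d{300}\ge\frac d{100}.
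$$

*Examining a group is expensive.* Let $P_i$ be the law of the history given that $j\ne i$ and group $i$ is untrapped. Let $Q_i$ be its law given that $j\ne i$ and group $i$ is trapped. Both conditioning events have probability at least $1/4$. Put $x_i=\mathbb E_{P_i}V_i$ and $y_i=\mathbb E_{Q_i}V_i$. Then $\sum_ix_i\ge\mathbb ES\ge d/100$.

Let $L_i$ be the expected number of pulls of the coarse arms of group $i$ under $P_i$. By the gap bounds above, the expected regret $r_i$ incurred on the arms of group $i$ satisfies
$$
r_i\ge\frac\Gamma8\big(L_i+p\,n_0\,y_i\big).\tag{13}
$$
All other hidden variables have the same law under the two conditionings. Average over them and over the $\rho p$ positions of the trap. Convexity of the divergence, the divergence decomposition and the inequality from [8] give
$$
x_i\log\frac1{y_i}-\log2\le\mathrm{KL}(P_i,Q_i)\le\frac{22\,\Gamma^2L_i}{\rho p}.\tag{14}
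$$
If $y_i\ge\rho^{-1/2}$, then (13) gives $r_i\ge c(p/\eta)\sqrt\rho\ge c(p/\eta)\log\rho$. If $y_i<\rho^{-1/2}$, then (14) gives $\Gamma L_i\ge\frac p{44\eta}(x_i\log\rho-2)$. In both cases,
$$
r_i\ge c\,\frac p\eta\,(x_i\log\rho-2).
$$
Sum over $i$, and use $p/\eta\ge H/96$ and $\log\rho\ge400$:
$$
\mathbb ER_T^{\mathrm P}\ge c\,dH\Big(\frac{\log\rho}{100}-2\Big)\ge c\,dH\log\rho\ge cX_3.
$$
The prior is supported on $\mathcal C(H,g)$ and the policy was arbitrary. Hence $\mathcal V\ge c\min\{\sqrt T,X_3\}$, which completes the proof. ∎
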